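# When Do Loops Help Link Prediction? An Exact Exponent for Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological link predictors supplement a message passing network with a count of the loops around two target nodes. We determine how much of a sparse graph must be read before such a feature, or any other, can help. Our setting is the general stochastic block model, with unequal degrees, node attributes and edge types. We define an exponent $\theta^*$ by products of random matrices acting on the part of the label space that colour refinement cannot see. With $n^\theta$ queries and $\theta>\theta^*$, a signed loop count beats message passing. For $\theta<\theta^*$, under a stability condition on belief propagation, no adaptive algorithm does. In symmetric models with a strong enough signal, the optimum is attained by the extended persistence diagram of a shortest-path filter with explicit edge weights. Hop neighborhoods can be polynomially worse.

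## 1 Introduction

Link prediction asks how likely two nodes of a graph are to be adjacent. A graph neural network (GNN) answers by comparing embeddings of the two nodes. Subgraph methods also examine the region between them (Zhang & Chen, 2018).

Yan et al. (2021) proposed to measure how richly the targets $u,v$ are connected. They count loops by extended persistent homology, with the filter function $d(\cdot,u)+d(\cdot,v)$, and add the result to a GNN. In their experiments this improves on the GNN, and a weighted distance works better than hop distance. When do loops carry information that message passing lacks? How large a subgraph is needed, and which one should be read?

We answer these questions for sparse block models. In a general model, message passing already learns something from degrees and attributes. Moreover, paths with the same number of edges carry very different amounts of signal. The best subgraph therefore need not be a hop neighborhood, and a lower bound must cover every adaptive way of choosing it.

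We prove three results.

- A signed loop count beats message passing with $n^{\theta^*+\epsilon}$ queries, whenever $\theta^*<1$ (Theorem 1).
- With $n^{\theta^*-\epsilon}$ queries, no algorithm can distinguish a stable model from its colour refinement quotient, or improve on message passing (Theorem 2).
- In symmetric models with a strong enough signal, a weighted extended persistence diagram attains $\theta^*$. In one example it needs $n^{0.59}$ nodes, while hop neighborhoods with $n^{0.76}$ nodes are useless to every predictor (Theorem 3).

**Outline.** Section 2 reviews earlier work. Section 3 defines the model and the exponent. Section 4 gives the algorithm and its optimality, and Section 5 treats extended persistence. Complete proofs are in the appendix.

## 2 Related Work

**Link prediction with topological features.** Zhang & Chen (2018) show that enclosing subgraphs approximate several classical link heuristics. Yan et al. (2021; 2025) apply extended persistence (Cohen-Steiner et al., 2009) to such subgraphs and study its expressive power. Message passing is known to be limited by colour refinement (Xu et al., 2019). These results concern what a feature can represent, whereas we study what it can predict.

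**Block models.** Path counts are a standard tool in community detection (Massoulié, 2014; Mossel et al., 2018). Abbe & Sandon (2015) combine counts of several lengths to cancel dominant eigenvalues, and our projection step develops their idea. Edge types were introduced by Heimlicher et al. (2012). Our stability condition is a form of the boundary irrelevance of Abbe et al. (2021). For the relation between branching processes and colour refinement, see Hladký et al. (2024).

**Sublinear algorithms.** Chiplunkar et al. (2018) prove bounds of the form $n^{1/2+\Theta(\epsilon)}$ for testing cluster structure at noise level $\epsilon$, without determining the exponent. A preprint of Wan & Xu (2026) also concerns the loss of the birthday scale under noise. We have not compared its statements with ours, and we claim no novelty for the homogeneous case of one edge type and equal expected degrees. Our subject is the general model and the choice of subgraph.

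## 3 Link Prediction in Sparse Block Models

### 3.1 The Model

Fix labels $1,\dots,r$ with probabilities $\pi_i>0$, and finitely many edge types $a$. Each type has a symmetric matrix $K_a$ with positive entries. Each of $n$ nodes receives an independent hidden label $\sigma_x$. Each pair $xy$ is independently joined by an edge of type $a$ with probability $K_a(\sigma_x,\sigma_y)/n$.

Every node shows an *attribute*, which is a fixed function of its label. Noisy finite attributes are covered by making them part of the label. All parameters are known and stay fixed as $n\to\infty$.

The target pair $uv$ is erased. A *query* names any node and returns its incident edges, their types and the attributes of their endpoints. An algorithm queries adaptively and outputs numbers $h_a$. Its *risk* is the squared error in the rescaled link probabilities,
$$\sum_a\mathbb E\big(h_a-K_a(\sigma_u,\sigma_v)\big)^2 .$$

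We regard kernels as operators on $L^2(\pi)$, so that $(K_af)(i)=\sum_j\pi_jK_a(i,j)f(j)$. Functions act by multiplication. Put $K=\sum_aK_a$.

### 3.2 What Message Passing Sees

Locally the graph is a tree, in which a node of label $i$ has $\mathrm{Poisson}(\pi_jK_a(i,j))$ children of label $j$ through edges of type $a$. Let $T_R$ be this tree down to depth $R$, with types and attributes but without labels. Define
$$\psi_R(i)=\Pr(\text{the root has label } i\mid T_R)/\pi_i .$$
This martingale converges to a random *message* $\psi$. As the depth grows, the best estimate from bounded neighborhoods of $u$ and $v$ tends to $\langle\psi_u,K_a\psi_v\rangle$. We denote its risk by $\mathcal R_{\rm MP}$.

Colour refinement partitions the labels into *classes*. This is the coarsest partition that determines the attribute and makes the space $\mathcal V$ of class functions invariant under every $K_a$. The *hidden space* $\mathcal H=\mathcal V^\perp$ is also invariant, and $\Pi$ denotes the projection onto it. Messages lie in $\mathcal V$, so multiplication by a message preserves both spaces.

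Averaging $K_a$ over pairs of classes gives a kernel $\bar K_a$, with $K_a-\bar K_a\in\mathcal H\otimes\mathcal H$. The model with kernels $\bar K_a$ is the *quotient*.

Define $\psi_R^+$ like $\psi_R$, but with the classes at depth $R$ also revealed. The model is **stable** if $\psi_R^+\to\psi$ in probability. This condition concerns only the quotient, and it holds in the following cases.

- The attribute determines the class, since then $\psi_R^+=\psi$. This includes all models with one class.
- $\tau\|K\|<1$, where $\tau$ is the largest Birkhoff contraction coefficient of the $\bar K_a$. Contraction along each edge bounds the expected projective distance between $\psi_R^+$ and $\psi_R$ by $O((\tau\|K\|)^R)$. The usual degree-corrected models have $\tau=0$.

### 3.3 The Exponent

Consider a path with edge types $a_1,\dots,a_k$, whose inner nodes receive messages $\psi^1,\dots,\psi^{k-1}$ from their side trees. Its operator and its *strength* are
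$$M=K_{a_1}\psi^1K_{a_2}\cdots\psi^{k-1}K_{a_k},\qquad \lambda(M)=\frac{\|M\Pi\|}{\|M\|}. \tag{1}$$
The norm $\|M\|$ measures how frequent such paths are. The strength measures how much hidden information one of them transmits. With independent copies of $\psi$ as messages, put
$$Z_k(s)=\sum_{a_1,\dots,a_k}\mathbb E\big[\|M\|\,\lambda(M)^s\big],\qquad \mathcal P(s)=\limsup_{k\to\infty}\frac1k\log Z_k(s).$$
This is a variant of the matrix pressure of Feng & Lau (2002). Define
$$s^*=\inf\{s\ge4:\mathcal P(s)<0\},\qquad \theta^*=\frac{s^*}{2s^*-4}\in\big(\tfrac12,1\big].$$

## 4 An Optimal Loop-Counting Algorithm

### 4.1 The Algorithm

Each path from $u$ to $v$ forms a loop with the candidate link. We count these loops with signs, selecting them by their edge types and side trees.

A *shape* is a possible value of some $T_R$. Its nodes at depth less than $R$ are *closed*. Its *likelihood* is its probability as a function of the root label. We also allow a blank shape, which imposes no condition and has likelihood 1.

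A *pattern* is a typed path with a shape attached at each node. An *occurrence* is a copy of this tree in the graph, in which closed nodes have no further edges. The operator of a pattern is the ordered product of its likelihoods and edge kernels. Linear combinations of patterns give signed counts. Products correspond to concatenation at blank nodes, and adjoints to reversal.

Fix $s\in(4,s^*)$. Lemma 4 writes $\Pi$ as a finite combination of patterns. Lemma 6 provides a finite set of patterns, called *units*, and a signed sum $A=\sum\pm M$ of their operators, such that
$$D:=\sum\|M\|>1,\qquad b:=\|A\Pi\|\ge D^{1-1/s}. \tag{2}$$
Let $\phi$ be a normalized top eigenvector of $AA^*$ on $\mathcal H$. Since $A^*\phi\ne0$ and every unit starts with an edge, some type $a$ has $K_a\phi\neq0$.

> **Algorithm 1: Signed Loop Counting**
>
> **Input:** query access to the graph, targets $u,v$.
>
> 1. Let $\ell$ be the least multiple of 4 with $D^{\ell(1-2/s)}\ge n$.
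> 2. Expand $K_a(AA^*)^{\ell/4}\,\Pi\,(AA^*)^{\ell/4}$ into patterns.
> 3. Grow all occurrences of their left halves from $u$ and their right halves from $v$, one unit at a time.
> 4. Query balls of constant radius around the endpoints. Compute the signed count $\Delta$ of complete occurrences from $u$ to $v$.
>
> **Output:** a message passing estimate, with a small multiple of $W=n\Delta/b^\ell$ added to $h_a$.

**Complexity of Algorithm 1.** The expected number of partial occurrences is $O(D^{\ell/2})$. Extending one requires a ball of constant radius, and with high probability all degrees are at most $\log n$. So $n^{s/(2s-4)+o(1)}$ queries suffice with high probability. If the budget is exceeded, we set $W=0$.

### 4.2 Correctness and Optimality

**Theorem 1.** *Suppose $\theta^*<1$ and $\theta>\theta^*$. For suitable $s$, Algorithm 1 makes at most $n^\theta$ queries and has risk at most $\mathcal R_{\rm MP}-c$, for a constant $c>0$ and all large $n$.*

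**Theorem 2.** *Suppose the model is stable and $\theta<\theta^*$. For every randomized adaptive algorithm with at most $n^\theta$ queries, the laws of its transcript in the model and in the quotient are at total variation distance $o(1)$. Its risk is at least $\mathcal R_{\rm MP}-o(1)$.*

Thus, in a stable model, some feature computed from $n^{1-\Omega(1)}$ queries improves on message passing if and only if $s^*>4$. In particular, none does if colour refinement separates all labels.

The proof of Theorem 2 has three parts.

- The explored graph is simulated by a forest with a few random chords. Revealing the classes at every $L$-th level cuts the forest into independent cells and barely changes the exponent.
- A martingale argument bounds the likelihood ratio by a sum over subgraphs without leaves. Adaptivity costs only a polylogarithmic factor per chord or opened cell.
- This sum tends to 1, however the algorithm steers the exploration.

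## 5 Extended Persistence on Symmetric Models

Take $r\ge2$ equally likely communities, no attributes, and
$$K_a=d_a(1+\lambda_a\chi),\qquad \chi(i,j)=r\,\mathbf 1[i=j]-1,$$
with $0<\lambda_a<1$ and $d=\sum_ad_a>1$. There is one class, so the model is stable and message passing is no better than a constant. Here $\mathcal P(s)=\log\sum_ad_a\lambda_a^s$.

Give edges of type $a$ the length $\ell_a=s^*\log(1/\lambda_a)$. Use the filter $f(x)=\operatorname{dist}(x,u)+\operatorname{dist}(x,v)$, and let $X_t$ be the subgraph induced on $\{f\le t\}$. Its cycle rank $B(t)$ is the number of points of the 1-dimensional extended persistence diagram born by time $t$, diagonal points included.

**Theorem 3.**

*(a) Suppose $\sum_ad_a\lambda_a^5>1$, and put $t=2\theta^*\log n$. A function of*
$$\sum_ad_aB(t-\ell_a)-B(t)$$
*has risk at most $\mathcal R_{\rm MP}-c$, for a constant $c>0$ and all large $n$. It can be computed with $O(n^{\theta^*})$ queries in expectation.*

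*(b) Let $m_4=\max\{1,\sum_ad_a\lambda_a^4\}$. If $(d\,m_4)^k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, then every function of the $k$-hop neighborhoods of $u$ and $v$ has risk at least $\mathcal R_{\rm MP}-o(1)$.*

For example, take $(d_1,\lambda_1)=(4,0.9)$ and $(d_2,\lambda_2)=(20,0.1)$. Then $\theta^*<0.59$. Part (b) applies to hop neighborhoods of expected size $n^{0.76}$.

## 6 Conclusion

We have found the query exponent at which loops begin to add information to message passing in stable sparse block models. In symmetric models with a strong enough signal, a persistence diagram with logarithmic edge weights attains it. Two cases remain open: Theorem 2 without stability, and Theorem 3(a) for $4<s^*\le5$. In the second case Algorithm 1 still attains the exponent.

## References

Abbe, E., Cornacchia, E., Gu, Y., and Polyanskiy, Y. Stochastic block model entropy and broadcasting on trees with survey. *COLT*, 2021.

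Abbe, E. and Sandon, C. Recovering communities in the general stochastic block model without knowing the parameters. arXiv:1506.03729, 2015.

Chiplunkar, A., Kapralov, M., Khanna, S., Mousavifar, A., and Peres, Y. Testing graph clusterability: Algorithms and lower bounds. *FOCS*, 2018.

Cohen-Steiner, D., Edelsbrunner, H., and Harer, J. Extending persistence using Poincaré and Lefschetz duality. *Found. Comput. Math.*, 2009.

Feng, D.-J. and Lau, K.-S. The pressure function for products of non-negative matrices. *Math. Res. Lett.*, 2002.

Heimlicher, S., Lelarge, M., and Massoulié, L. Community detection in the labelled stochastic block model. arXiv:1209.2910, 2012.

Hladký, J., Hng, E. K., and Limbach, A. M. Graphon branching processes and fractional isomorphism. Preprint, 2024.

Massoulié, L. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

Mossel, E., Neeman, J., and Sly, A. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

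Rio, E. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.

Tal, A. Towards optimal separations between quantum and randomized query complexities. *FOCS*, 2020.

Wan, M. and Xu, L. The $\kappa\rho^2=1$ threshold: Noise breaks the birthday scale. arXiv:2612.04105, 2026.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

Yan, Z., Ma, T., Gao, L., Tang, Z., and Chen, C. Link prediction with persistent homology: An interactive view. *ICML*, 2021.

Yan, Z. et al. Enhancing graph representation learning with localized topological features. arXiv:2501.09178, 2025.

Zhang, M. and Chen, Y. Link prediction based on graph neural networks. *NeurIPS*, 2018.

## Appendix

We give (1) two basic lemmas and then the proofs of (2) Theorem 1, (3) Theorem 2 and (4) Theorem 3. Constants may change from line to line but do not depend on $n$. The notation $\tilde O$ hides powers of $\log n$, and "whp" means with probability tending to 1.

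### A.1 Basic Facts

**Lemma 4.** *The likelihoods of shapes span $\mathcal V$, and $\Pi$ is a finite linear combination of pattern operators.*

*Proof.* Group the labels by the law of $T_R$. We claim that the distinct laws are linearly independent, and that the groups are those of round $R$ of colour refinement. For $R=0$ the laws are point masses on attributes.

The tree $T_{R+1}$ consists of the root attribute and, for each type $a$, a Poisson process of subtrees. Its intensity is $\sum_c(K_a1_c)(i)\,\mathrm{Law}_c(T_R)$, summed over the groups $c$. By induction, two labels give the same intensities exactly when the numbers $(K_a1_c)(i)$ agree. Distinct Poisson laws are linearly independent, because their generating functionals are distinct exponentials. This proves the claim, and with it the first assertion.

The Perron projection $E$ of $K$ is a polynomial in $K$ without constant term. The normalized Perron vector $\varphi$ is positive and lies in $\mathcal V$. Hence $\Pi=I-\sum_c1_cE1_c/\|1_c\varphi\|^2$, where $I$ is the pattern with no edges. ∎

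Fix $\kappa\in(0,1)$ such that $K_a\ge\kappa\bar K_a$ entrywise for all $a$. Write $z_s(M)=\|M\|\lambda(M)^s$.

**Lemma 5.** *For operators of the form (1), all entries of $M$ are comparable to $\|M\|$, uniformly in $k$. Moreover,*
$$z_s(M\psi M')\le Cz_s(M)z_s(M'),\qquad \lambda(M)\le C(1-\kappa)^k .$$

*Proof.* The first assertion holds because $M$ begins and ends with positive kernels. It gives $\|M\psi M'\|\asymp\|M\|\|M'\|$. Submultiplicativity of the norm on $\mathcal H$ then gives the first inequality.

The nonnegative kernel $K_a-\kappa\bar K_a$ acts as $K_a$ on $\mathcal H$ and as $(1-\kappa)K_a$ on $\mathcal V$. Therefore $|Mf|\le(1-\kappa)^k\|f\|_\infty M1$ for $f\in\mathcal H$. ∎

Thus $\mathcal P(s')\le\mathcal P(s)-c(s'-s)$ for $s'>s$. It follows that $s^*$ is finite, that $\mathcal P>0$ on $[4,s^*)$, and that $\mathcal P<0$ on $(s^*,\infty)$.

### A.2 Correctness of Algorithm 1

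**Lemma 6.** *For $4<s<s^*$ there are units satisfying (2). They have a common number of edges, blank ends, and inner shapes of a common depth.*

*Proof.* For some $\epsilon>0$ and arbitrarily large $k$, we have $Z_k(s)\ge e^{\epsilon k}$. The function $z_s$ is continuous, and homogeneous of degree one in each message. The likelihood of a shape is its probability times its message. Since $\psi_R\to\psi$, some finite set of patterns of the required form has $\sum z_s(M)\ge e^{\epsilon k}/2$.

Also $\sum\|M\|\le C^k$, so patterns of strength below $C^{-k}$ contribute at most 1. Among the remaining $O(k)$ dyadic ranges of strength, some range $(\lambda/2,\lambda]$ has $D\lambda^s\ge e^{\epsilon k/2}$. Take its patterns as units.

In an orthonormal basis of $\mathcal H$, some matrix position has $\sum_M|M_{ij}|\ge D\lambda/(2r^2)$. Use the signs of these entries. Then $b\ge D\lambda/(2r^2)\ge D^{1-1/s}$ for large $k$. ∎

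Put $\mu=D^\ell/n\asymp n^{2/(s-2)}$. Then $\mu\le n^{1-\Omega(1)}$, $\mu\le b^{2\ell}/n^2$ and $b^2>D$.

**Lemma 7.** *Without the budget restriction, $W$ has the following properties.*

1. *$\mathbb E[W K_a(\sigma_u,\sigma_v)]\ge\|K_a\phi\|^2-o(1)$.*
2. *$\mathbb E[Wh]=o(1)$, if $h$ indicates that two fixed shapes occur disjointly at $u$ and $v$.*
3. *$\mathbb EW^2=O(1)$.*

*Proof.* Let $J$ be a connected graph containing $u,v$, with $O(\log n)$ edges, cycle rank $c$, and prescribed types, attributes and closed nodes. Given $\sigma_u,\sigma_v$, its expected number of occurrences is
$$\big(1+O(\log^2n/n)\big)\,n^{-1-c}\operatorname{wt}(J). \tag{3}$$
To form $\operatorname{wt}(J)$, multiply the edge kernels, the attribute indicators and a factor $e^{-(K1)(\sigma_x)}$ for each closed node. Then average over the other labels and divide by the number of automorphisms. Formula (3) follows by counting placements and expanding the probability of the forbidden edges.

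The weight of a pattern is the kernel of its operator. The weight of any tree, with all labels but one averaged, is a function in $\mathcal V$.

*Part 1.* The projection $\Pi$ commutes with all pattern operators. So (3) gives
$$\mathbb E[\Delta K_a(\sigma_u,\sigma_v)]=n^{-1}\operatorname{tr}\big(K_a(AA^*)^{\ell/2}\Pi K_a\big)+\tilde O(\mu/n).$$
The trace is at least $b^\ell\|K_a\phi\|^2$.

*Part 2.* Consider the union of an occurrence with the two shapes. If it is a tree, cut it at blank nodes a constant number of units from $u$ and from $v$. The two outer parts have weights in $\mathcal V$. The signed sum of the middle parts lies in $\mathcal H\otimes\mathcal H$, so the main terms in (3) cancel.

Otherwise, an additional path of bounded length joins two nodes of the occurrence. This costs a factor $\tilde O(1/n)$. Hence $\mathbb E[\Delta h]=\tilde O(\mu/n)$.

*Part 3.* Sum over pairs of occurrences $J,J'$. Only $O(1)$ of our patterns can occur along one path, because the graph determines the units. So pairs along the same path contribute $O(\mu)$.

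Next suppose the paths differ and $J\cup J'$ has cycle rank one. The paths share a prefix with $i$ full units and a suffix with $j$ full units, and are otherwise disjoint. If $i$ or $j$ exceeds $\ell/2-C$, the absolute contribution is $\tilde O(D^{3\ell/2}/n^2)=o(\mu)$.

Otherwise, cut both paths at blank nodes a constant number of units inside the two branch points. This leaves a head, a tail and two middle stretches, which can be chosen independently. The heads have total weight $O(D^i)$ and the tails $O(D^j)$. Each middle stretch contains $\Pi$, so its signed sum has norm $O(b^{\ell-i-j})$. Including the errors in (3), these pairs contribute at most
$$Cn^{-2}\sum_{i,j}D^{i+j}b^{2(\ell-i-j)}+\tilde O(\mu^2/n)=O(b^{2\ell}/n^2).$$

Finally, suppose the cycle rank is at least two, and fix $J$. The path of $J'$ is determined by its *ears*, which are its maximal stretches outside the tree $J$. Keep the ears and those of their shapes that avoid $J$. If a shape rooted inside an ear meets $J$, keep only a path of bounded length from its root to $J$. If we have kept just one ear and no such path, then another shape of $J'$ contains a new path of bounded length between two nodes of $J$. Keep that path too.

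We now have $m\ge2$ ears and short paths. Each has $\tilde O(1)$ possible positions and costs a factor $1/n$. Each intact unit contributes at most $D$, and each of the $O(m)$ damaged units contributes a constant. The total is at most
$$\mu D^\ell\sum_{m\ge2}(\log^Cn/n)^m=\tilde O(\mu^2/n)=o(\mu).\qquad∎$$

*Proof of Theorem 1.* Choose $s$ with $s/(2s-4)<\theta$. By Cauchy–Schwarz, Lemma 7 remains true when $W$ is set to zero on an event of probability $o(1)$.

Finite combinations of the indicators in part 2 give estimates with risk arbitrarily close to $\mathcal R_{\rm MP}$. Adding $\epsilon W$ to $h_a$ changes the risk by at most $-2\epsilon\|K_a\phi\|^2+C\epsilon^2+o(1)$. For small $\epsilon$ this is a fixed gain, independent of the approximation. ∎

### A.3 Optimality

Lemma 8 simulates the queries on a forest, and Lemma 9 controls the growth of that forest. Lemma 10 handles adaptivity. Lemmas 11 and 12 then bound the likelihood ratio.

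Let the algorithm make $q\le n^\theta$ distinct queries. Fix $\theta'>\theta$ and $s>s^*$ with $\theta'<s/(2s-4)$, and put $N=\lceil n^{\theta'}\rceil$.

Let $P_\circ$ be the law of the observed graph. Let $P_a$ be its law given that the erased pair was an edge of type $a$. We compare each of these laws with its counterpart in the quotient.

#### A.3.1 A Forest with Chords

Take Poisson trees rooted at $u$ and $v$, and a supply of further independent trees. The labels of $u,v$ are independent for $P_\circ$. For $P_a$ their law is proportional to $\pi_i\pi_jK_a(i,j)$.

Let $K_*$ exceed every entry of $K$. A *trial* on two tree nodes $x,y$ creates a *chord* with probability $K_*/n$, independently of everything else. A chord reports an edge of type $a$ with probability $K_a(\sigma_x,\sigma_y)/K_*$, and otherwise reports no edge. We answer the query $x_t$ as follows.

1. If $x_t$ has not been seen, take roots of new trees until one has no edge in trials with $x_1,\dots,x_{t-1}$. This root represents $x_t$.
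2. Try $x_t$ with every other node that is seen but not yet queried, omitting the pair $uv$. Report the edges found and those already known.
3. Give each child of $x_t$ a name other than $u,v$, drawn uniformly without replacement over the whole run. Report the child as a neighbor if its name is unseen and its trials with $x_1,\dots,x_{t-1}$ give no edge. Otherwise discard it.

**Lemma 8.** *The answers have the correct law, up to total variation distance $O(q/n)$.*

*Proof.* First generate the children differently. Give each name independently one of the slots $1,\dots,q$, each with probability $K_*/n$, or no slot. A name in slot $t$ becomes a child of $x_t$, with label $j$ and type $a$, with probability $\pi_jK_a(\sigma_{x_t},j)/K_*$. Put
$$e_t(j)=\pi_j\prod_{t'<t}\big(1-K(\sigma_{x_{t'}},j)/n\big).$$

In the graph, the probability of a transcript with given labels on its seen nodes is a product. It has one factor for $(\sigma_u,\sigma_v)$ and one for each pair in step 2. Each other node contributes

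- $e_t(j)K_a(\sigma_{x_t},j)/n$, if first seen in answer $t$ with label $j$ and type $a$;
- $e_t(j)$, if first seen as $x_t$ with label $j$;
- $\sum_je_{q+1}(j)$, if never seen.

The slot process gives the same factors. The first is immediate. By telescoping, a name is unreported before time $t$ with probability $\sum_je_t(j)$. Step 1 then draws its label proportionally to $e_t$.

Finally, the slot sizes are jointly within total variation $O(q/n)$ of independent Poisson variables of mean $K_*$. This follows from the Poisson approximation of their binomial sum. Thinning these variables gives the Poisson trees. ∎

Using $\bar K_a$ in place of $K_a$ on the chords simulates the quotient. We call this the *null* experiment, and the original one the *planted* experiment.

#### A.3.2 Cells

Given the trees and all classes, the labels form a Markov chain. Its marginal at a node of class $c$ is $\pi(\cdot\mid c)$. Relative to these marginals, the transition density across an edge is $K_a/\bar K_a=1+\gamma$, where $\gamma$ has mean zero in each variable. Along a path, the density is 1 plus the operator product of the $\gamma$'s. Each $\gamma$ has norm at most 1.

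Fix a large constant $L$, and call the nodes at depths $L,2L,\dots$ *gates*. On the edge above a gate, write
$$1+\gamma=\kappa+(1-\kappa)\big(1+\gamma/(1-\kappa)\big).$$
With probability $\kappa$, independently of the classes, we may therefore *refresh* the gate. This replaces its subtree by an independent tree whose root has the same class. Otherwise we use the second transition density.

Take the replacement trees, and the trees of step 1, from a pool of $N$ trees for each root class. Truncate all trees at depth $L\lceil\log^2n\rceil$. Deleting the edges above gates divides the forest into *cells*. For the analysis of $P_a$, regard $v$ as a child of $u$ and merge their two cells.

Abort the simulation if it needs more than $N$ nodes, reaches the truncation depth, or creates a chord in the cell of $u$ or $v$. In the null experiment each event has probability $o(1)$. The expected number of nodes used is $O(q)$. The answers are independent of the refreshes, so reaching the truncation depth has probability at most $Ne^{-c\log^2n}$. The last event has probability $O(N/n)$.

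The *environment* consists of the trees with their types and attributes, the refreshes, and the classes of the gates and pool roots. It has the same law in both experiments. Given the environment, the class vectors of different cells are independent.

For a gate $y$, let $M_y$ be the operator (1) of the path to $y$ from the root $x$ of the cell above it. Its messages are computed from the side trees and their gate classes. Suppose the class of $x$ is known, and let $c$ be the class of $y$. Averaging the product of the $\gamma$'s over the classes in the cell gives the map
$$f\longmapsto\frac1{1-\kappa}\cdot\frac{M_y(1_cf)}{M_y1_c}\qquad(f\in\mathcal H),$$
if $y$ is not refreshed. By Lemma 5, its norm is at most
$$\lambda_y:=\max\{C\lambda(M_y),\,e^{-C'L}\},$$
where $C'$ is a large constant.

The cells form a forest. Give the edge at gate $y$ the length $-2\log\lambda_y$. For large $L$, all lengths lie in $[1,2C'L]$. The *$i$-th shell* of a cell consists of its descendants at distance in $[i,i+1)$. The cell itself forms shell 0.

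**Lemma 9.** *For large $L$, whp the forest has $e^{O(\log^2n)}$ nodes, all degrees and cell sizes are $\tilde O(1)$, and every $i$-th shell has $\tilde O(1)\,e^{si/2}$ cells.*

*Proof.* The first claims follow from Markov's inequality and Poisson tails.

By the Mecke formula for Poisson processes, for each root class,
$$\mathbb E\sum_y\lambda(M_y)^s\le C\sum_{a_1,\dots,a_L}\mathbb E\,z_s(M).$$
Here $y$ ranges over the gates below one cell, and the messages on the right are independent copies of $\psi^+_{L-1},\dots,\psi^+_1$.

Since $\mathcal P(s)<0$, we can fix $k$ with $Z_k(s)$ as small as we wish. Use Lemma 5 to cut the product into pieces of $k$ edges. By stability and continuity, all but a bounded number of the pieces contribute a factor at most $1/2$. The sum is therefore $O(2^{-L/k})$, and $\mathbb E\sum_y\lambda_y^s\le1/4$ for large $L$ and $C'$.

Let $Y$ be the sum of $e^{-s\operatorname{dist}/2}$ over a cell and its descendants. Then $Y=1+\sum_y\lambda_y^sY_y$. The number of gates below a cell has exponential moments. So induction on the height gives, for all sufficiently small $t>0$,
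$$\mathbb Ee^{tY}\le e^t\,\mathbb E\exp\Big(2t\sum_y\lambda_y^s\Big)\le e^{2t}.$$
A union bound now gives $Y\le\log^3n$ for all cells. ∎

Fix such an environment. We express the rest of the experiment as queries to variables that are independent under the null law.

Each cell has one variable, its class vector. Each pair of nodes $xy$ has one variable $\omega_{xy}$, which lists a chord report for every possible pair of classes. Under the null law these reports are independent and use $\bar K_a$. Under the planted law, the report for the true classes uses $K_a(\sigma_x,\sigma_y)$ instead. When a chord is created, the simulation reads $\omega_{xy}$ and the variables of the two cells.

The density of the planted law with respect to the null law is
$$F=\mathbb E\Big[\prod_{xy}\big(1+\xi_{\omega_{xy}}(\sigma_x,\sigma_y)\big)\,\Big|\,\text{classes}\Big], \tag{4}$$
where the expectation is over the labels. The kernels $\xi_\omega$ are bounded, lie in $\mathcal H\otimes\mathcal H$, and have null mean zero in $\omega$.

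#### A.3.3 The Cost of Adaptivity

Write $F=\sum_SF_S$ for the Efron–Stein decomposition, where $F_S=\prod_{i\in S}(I-\mathbb E_i)\prod_{i\notin S}\mathbb E_iF$. The next lemma is in the spirit of Fourier growth bounds for decision trees (Tal, 2020).

**Lemma 10.** *Let $F$ be a bounded function of at most $2^m$ independent variables. Suppose a set $V$ of them is read adaptively, and put*
$$Y=\sum_{S\subseteq V}F_S,\qquad U=\sum_{S\subseteq V}(4m)^{|S|}\|F_S\|_\infty^2 .$$
*Then $\mathbb E(Y^2/U)^m\le e$.*

*Proof.* For a set $T$ of unread variables, define $Y_T$ and $U_T$ in the same way, with $F_{S\cup T}$ in place of $F_S$. Let $\rho_T=\mathbb E_T[Y_T^{2m}]/U_T^m$, with $0/0=0$, and let
$$\Phi=\sum_T2^{-m|T|}\rho_T .$$
Initially $\rho_T\le1$, so $\Phi\le e$.

Reading variable $i$ replaces $Y_T$ by $Y_T+Y_{T\cup i}$, and $U_T$ by $U_T+4mU_{T\cup i}$. The added term $Y_{T\cup i}$ has mean zero in variable $i$. We use the inequality
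$$\|X+X'\|_p^2\le\|X\|_p^2+(p-1)\|X'\|_p^2,$$
valid for $p\ge2$ and $\mathbb E[X'\mid X]=0$ (Rio, 2009). With $p=2m$, it bounds the expected new value of $\rho_T$ by
$$\left(\frac{\rho_T^{1/m}U_T+2m\rho_{T\cup i}^{1/m}U_{T\cup i}}{U_T+4mU_{T\cup i}}\right)^m\le\rho_T+2^{-m}\rho_{T\cup i}.$$
The sets containing $i$ leave the sum, so $\Phi$ is a supermartingale. Its term $T=\emptyset$ is $(Y^2/U)^m$. ∎

Apply the lemma to (4), with $m=\lceil\log^3n\rceil$. Then $Y$ is the likelihood ratio of everything the simulation reads.

Consider the cell forest together with the chords. A subgraph $S$ is *leafless* if it has no node of degree one. Let $\operatorname{len}(S)$ be the total length of its forest edges. Let $o(S)$ count its *opened* cells, meaning those that meet any chord.

**Lemma 11.** *For some $\Lambda=\tilde O(1)$,*
$$U-1\le\sum_{H\ne\emptyset}\ \max_S\ \Lambda^{|H|+o(S)}e^{-\operatorname{len}(S)}. \tag{5}$$
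*Here $H$ ranges over sets of chords, and $S$ over leafless subgraphs with chord set $H$. An empty maximum is zero.*

*Proof.* The part of (4) whose pair variables are exactly $H$ is $\mathbb E[\prod_H\xi\mid\text{classes}]$. For empty $H$ it equals 1.

Otherwise, take the union of the tree paths between ends of chords in $H$. Cut it at the ends and at the nodes with two or more children. This gives $O(|H|)$ cut points and vertical segments. On each segment, expand the transition density as 1 plus a product of $\gamma$'s. There are $C^{|H|}$ terms, each indexed by the segments that carry the product.

A term vanishes if these segments together with $H$ have a leaf, because $\xi$ and $\gamma$ have mean zero in each variable. If they have no leaf, their image $S$ in the cell forest is also leafless. The term depends only on the class vectors of cells in $S$.

A cell of $S$ without a cut point is crossed by a single path, from its root to a gate $y$. The term is linear in the operator of that path. Averaging over the cell bounds this operator by $\lambda_y$, and applying $I-\mathbb E$ bounds it by 2. Only $O(|H|)$ edges of $S$ lie directly below cells with cut points, and edge lengths are bounded.

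Now let $O$ be a set of cells. The contribution of the term to $F_{H\cup O}$ is zero unless $O\subseteq S$. In that case its square is at most $C^{|H|+|O|}e^{-\operatorname{len}(S)}$. Summing over the terms and over the sets $O$ of opened cells gives (5). ∎

#### A.3.4 Leafless Subgraphs Have Small Total Weight

Call a cell *active* if it takes part in a trial. There are at most $N$ active cells, and each pair of cells is tried $\tilde O(1)$ times.

Choose $\beta<1$ with $\theta'(2-4\beta/s)<1$. We have $\min\{N,e^{si/2}\}\le N^{1-4\beta/s}e^{2\beta i}$. So Lemma 9 gives an $\eta>0$ such that
$$N\le n^{1-\eta},\quad\text{and every $i$-th shell has at most } n^{1-\eta}e^{2\beta i}/N\text{ active cells.} \tag{6}$$

**Lemma 12.** *Under (6), the right side of (5) tends to zero in probability in both experiments.*

*Proof.* Fix $\beta<\beta_1<\beta_2<1$, and put $g=\sqrt{\log n}$ and $\varepsilon=\log^{-5}n$.

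A *chain* is a sequence of distinct oriented chords. Its *gaps* are the forest distances from the second end of each chord to the first end of the next. A *closed chain* also has a gap from the last chord to the first, and is taken up to rotation and reversal. A chain with $j$ chords has weight $\varepsilon^j\exp(-\beta_1\cdot\text{sum of gaps})$. It is *tight* if all its gaps are at most $2g$.

We repeatedly use a stopped form of Markov's inequality. Suppose each trial has a nonnegative *stake*, known beforehand, which is won if a chord is created. If the stakes whp sum to at most $x$, then the winnings are whp $\tilde O(x/n)$.

*Step 1: chains have small weight.* By (6), at most $\tilde O(n^{1-\eta})e^{2\beta i}$ trials touch any $i$-th shell. By Chernoff's bound and a union bound, whp every $i$-th shell contains at most $e^{2\beta i}\log^3n$ chord ends.

Let $Q_i(z,x)$ indicate that $x$ lies in the $i$-th shell of $z$. The rows of $Q_i$ have disjoint supports, since edge lengths are at least 1. Put $Q=\sum_ie^{-\beta_1i}Q_i$. The matrix $w(x,y)=e^{-\beta_1\operatorname{dist}(x,y)}$ is at most $Q^\top Q$ entrywise.

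Let $J$ be the incidence matrix of cells and ends, and let $\mathbf 1$ indicate the active cells. Summing over shells gives
$$\|QJ\|^2\le C\log^3n,\qquad\|Q\mathbf 1\|^2\le Cn^{1-\eta},\qquad\max_z\sum_{\text{ends }h}w(z,h)^2\le C\log^3n. \tag{7}$$
Crossing a chord permutes the ends. So for every nonnegative function $f$ on ends,
$$\sum_{\text{chains}}\text{weight}\cdot f(\text{first end})f(\text{last end})\le\sum_{j\ge1}\varepsilon^j\|QJ\|^{2j-2}\|f\|^2\le2\varepsilon\|f\|^2. \tag{8}$$

Charge the weight of each closed chain to its latest chord. The stakes sum to at most $\tilde O(1)\sum_j\varepsilon^j\|QJ\|^{2j-2}\|Q\mathbf 1\|^2$. Hence whp the closed chains have total weight at most $n^{-\eta/2}$.

*Step 2: chords do not cluster.* Balls of radius $2g$ have $n^{o(1)}$ cells. Let $n_j$ count the tight chains with $j$ chords, and put $n_0=N$. Splitting a chain at its latest chord bounds the stakes for $n_j$ by $n^{o(1)}\sum_in_in_{j-1-i}$. By induction, whp $n_j\le N(N/n)^jn^{o(1)}$ for each fixed $j$. So $n_{j_0}=0$ for a large constant $j_0$.

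Similarly, whp the tight closed chains with $j\le j_0$ chords number at most $n^{o(1)}(N/n)^j<1$. Thus there are no tight closed chains at all.

After any chord is created, at most $Nn^{o(1)}$ trials come within distance $2g$ of its ends. The probability that $j_0$ of them succeed is at most $n^{-4}$ if $j_0$ is large. So whp every ball of radius $g$ meets at most $j_0$ chords.

The rest of the proof is deterministic.

*Step 3: centres.* For each $H$, fix a maximizing $S$ in (5). Each component of its forest part contains at least two ends of $H$. Delete forest edges for as long as every component containing an end still contains at least two.

Each remaining edge now has exactly one end on one of its sides. In a component with at least three ends, orient each edge away from that side and choose a sink. In a component with two ends, choose the cell of either end. Call the chosen cell the *centre*. The paths from the ends to their centres, called *legs*, are edge-disjoint.

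The chords of $H$ form a multigraph $\Gamma$ on the centres, with minimum degree at least two. Detach from its centre each end whose leg is longer than $g$. By Step 2, the result is a forest with no path of $j_0$ edges. It has at most two leaves for each long leg. Therefore
$$\operatorname{len}(S)\ge g|H|/(2j_0).$$

The forest part of $S$ is an edge-disjoint union of $O(|H|)$ paths. So Step 2 also gives $o(S)\le C(|H|+\operatorname{len}(S)/g)$. Since $\log\Lambda/g\to0$, we obtain
$$\Lambda^{|H|+o(S)}e^{-\operatorname{len}(S)}\le e^{-cg|H|}\prod_{\text{legs}}e^{-\beta_2\cdot\text{length}}. \tag{9}$$

*Step 4: layers.* We partition the edges of $\Gamma$ into $O(\log n)$ ordered layers. Every centre of odd degree in a layer will belong to the set $X$ of centres touched by earlier layers.

To choose a layer, identify $X$ to one vertex and take an element of the cycle space of the unused edges. A uniformly random element contains each non-bridge with probability $1/2$. So $O(\log n)$ layers suffice to cover the original non-bridges. Each side of an original bridge contains a cycle, and therefore now meets $X$. After the identification no bridges remain, and $O(\log n)$ further layers finish the partition.

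Each layer splits into cycles and paths with both endpoints in $X$. Record each of these as a chain, together with the centre in each gap. These records determine $H$ and the successive sets $X$. A gap of length $x$ offers at most $x+1$ centres, and $(x+1)e^{-\beta_2x}\le Ce^{-\beta_1x}$.

The two outer legs of a path have weight at most $f(h)=\max_{z\in X}w(z,h)$. If $|H|=j$, then $|X|\le j$, so (7) gives $\|f\|^2\le Cj\log^3n$.

The total weight of all sets of chains is at most the exponential of the total weight of single chains. Summing layer by layer and using (8), we get
$$\sum_{|H|=j}\prod_{\text{legs}}e^{-\beta_2\cdot\text{length}}\le(C/\varepsilon)^j\exp\Big(C\log n\,\big(n^{-\eta/2}+\varepsilon j\log^3n\big)\Big)\le(C'/\varepsilon)^j.$$
Since $e^{-cg}/\varepsilon\to0$, the sum of (9) over all nonempty $H$ tends to zero. ∎

#### A.3.5 Proof of Theorem 2

Fix $\epsilon>0$. By Lemma 10, the planted probability that $Y>1+\epsilon$ and $U\le1+\epsilon$ is
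$$\mathbb E_{\rm null}\big[Y;\ Y>1+\epsilon,\ U\le1+\epsilon\big]\le e(1+\epsilon)^{1-m}=o(1).$$
By Lemmas 11 and 12, $U\to1$ in planted probability. The total variation distance equals $\mathbb E_{\rm planted}(1-1/Y)_+$, so it tends to zero. In particular, the planted simulation also aborts with probability $o(1)$. Lemma 8 now proves the first assertion, both for $P_\circ$ and for every $P_a$.

We may assume $0\le h_a\le K_*$. With $k_a=\langle1,K_a1\rangle$, the risk in coordinate $a$ is
$$\mathbb EK_a(\sigma_u,\sigma_v)^2+\mathbb E_{P_\circ}h_a^2-2k_a\mathbb E_{P_a}h_a .$$
Up to $o(1)$, the last two terms may be evaluated in the quotient. There they equal $\mathbb E[h_a^2-2h_a\bar K_a(\sigma_u,\sigma_v)]$.

The null simulation never reads the cells of $u$ and $v$. Given the environment, its output is therefore independent of their classes. So this expression is at least $-\mathbb E\langle\psi^+_{L,u},K_a\psi^+_{L,v}\rangle^2-o(1)$. Let $L\to\infty$, use stability, and sum over $a$. This gives $\mathcal R_{\rm MP}-o(1)$. ∎

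### A.4 Extended Persistence

We first prove Theorem 3(a). Write $s=s^*>5$. For a word $w$ of edge types, let $|w|$ be its length, and let $d_w$ and $\lambda_w=e^{-|w|/s}$ be the products over its letters. Its kernel is $d_w(1+\lambda_w\chi)$. Put $\mu=e^t/n=n^{2/(s-2)}$. Since $s>5$, we have $\tilde O(\mu^2/n)=o(\sqrt\mu)$.

Consider connected subgraphs that contain $u,v$ and have no other leaves. Given $\sigma_u,\sigma_v$, the expected number with cycle rank $c$ and total length at most $x=O(\log n)$ is at most
$$e^x(\log^Cn/n)^{c+1}. \tag{10}$$
Indeed, such a graph consists of $O(c+1)$ paths, whose arrangement and numbers of edges can be chosen in $(\log n)^{O(c+1)}$ ways. Now apply (3) and $\sum_ad_ae^{-\ell_a}=1$. Each such subgraph contains at most $2^c$ paths from $u$ to $v$.

Let $N(x)$ count the paths from $u$ to $v$ of length at most $x$.

**Lemma 13.** *For $x\le t$, we have $\mathbb E|B(x)-N(x)|\le1+\tilde O(\mu^2/n)$.*

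*Proof.* Call a subgraph as above *rare* if it has cycle rank at least two and length at most $2t+C$, or cycle rank at least one and length at most $t+C$. By (10), the expected number of edges and of $u$–$v$ paths in rare subgraphs is $\tilde O(\mu^2/n)$.

All counted paths lie in $X_x$. Those having an edge on no other counted path are linearly independent, so they number at most $B(x)+1$. We show that any other counted path $P$ lies in a rare subgraph.

This is clear if its union with another counted path has cycle rank at least two. Otherwise, each other path shares only a prefix and a suffix with $P$. The longest shared prefix and the longest shared suffix together cover $P$. They come from two different paths. The union of these with $P$ has length at most $2x$ and cycle rank at least two. This gives the lower bound on $B(x)$.

For the upper bound, fix shortest-path trees $T_u$ and $T_v$. Their paths from nodes of $X_x$ stay in $X_x$. So $B(x)$ counts the edges $yz$ of $X_x$ outside $T_u$.

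Suppose $yz\in T_v$, with $z$ the parent. Follow $T_u$ from $u$ to $y$, and then $T_v$ to $v$. This walk has length $f(y)\le x$. If it is a path, then $yz$ is its first edge outside $T_u$, which accounts for at most $N(x)$ edges. If it is not a path, it contains a cycle through $yz$ and forms a rare subgraph.

Suppose instead that $yz$ lies in neither tree. The four tree paths from $y,z$ to $u,v$ form a closed walk of length at most $2x$. Their union either contains a cycle or is a tree of length at most $x$. In both cases, adding $yz$ gives a rare subgraph. ∎

**Lemma 14.** *Let $\Delta=\sum_ad_aN(t-\ell_a)-N(t)$. Then $\mathbb E[\Delta\,\chi(\sigma_u,\sigma_v)]\ge c\sqrt\mu$ and $\mathbb E\Delta^2=O(\mu)$.*

*Proof.* A path of length $x$ has coefficient $p(x)=\sum_ad_a\mathbf 1[x+\ell_a\le t]-\mathbf 1[x\le t]$. For $x\le t$, telescoping over all words, including the empty one, gives $\sum_wd_wp(x+|w|)=-1$ and
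$$G(x):=\sum_wd_w\lambda_wp(x+|w|)=\sum_{w,a}d_w\lambda_wd_a(1-\lambda_a)\mathbf 1[x+|w|+\ell_a\le t]-1 .$$
The numbers $d_we^{-|w|}$ are the path probabilities of a random walk with bounded positive steps. Hence $|G(x)|\le Ce^{(1-1/s)(t-x)}$ and $G(0)\asymp n\sqrt\mu$. By (3), the mean of $\Delta$ given the two labels is $\chi G(0)/n+o(1)$. This proves the first claim.

In the second moment, identical paths contribute $O(\mu)$. By (10), pairs whose union has cycle rank at least two contribute $\tilde O(\mu^2/n)$.

The remaining pairs share a prefix $w$ and a suffix $w'$. Sum first over their two middle stretches. Up to an error $\tilde O(\mu^2/n)$ from (3), the contribution is at most
$$\frac C{n^2}\sum_{|w|+|w'|\le t}d_wd_{w'}\big(1+|G(|w|+|w'|)|\big)^2\le C\mu\Big(\sum_wd_we^{-2(1-1/s)|w|}\Big)^2 .$$
The last series converges because $2(1-1/s)>1$. ∎

*Proof of Theorem 3.* For (a), divide the statistic by $\sqrt\mu$ and clip it to a large fixed interval. By Lemmas 13 and 14, the result $W$ satisfies $\mathbb E[W\chi]\ge c$. So $h_a=d_a+\epsilon W$ improves on the constant predictor by a fixed amount when $\epsilon$ is small.

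Every node of $X_t$ lies within distance $t/2$ of a target, and its shortest paths to both targets stay in $X_t$. It therefore suffices to query the two balls of radius $t/2$. Their expected size is $O(e^{t/2})=O(n^{\theta^*})$.

For (b), query the two hop neighborhoods in breadth-first order. Run the proof of Theorem 2 with $N=\lceil n^\eta d^k\rceil$, where $\eta$ is small. Choose $\bar m$ slightly above $m_4$. Here $\lambda_y$ is at most a constant times the product of the $\lambda_a$ along its path. So for $\beta$ close to 1 and large $L$,
$$\mathbb E\sum_y\lambda_y^{4\beta}\,\bar m^{-L}\le1/4 .$$
Apply the exponential moment argument of Lemma 9 to these weights. Only nodes within $k+1$ hops are used, so each $i$-th shell has $\tilde O(\bar m^k)\,e^{2\beta i}$ active cells.

Our choices can ensure $(d\bar m)^k\le n^{1-3\eta}$, which gives (6). The rest of the proof of Theorem 2 applies unchanged. ∎
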